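\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\PP}{\bar{\Pi}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Two-Swap Proof of the Bailey--Tovey Conditions for Stability in Strategic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the game in which men and women strategically submit strict preference lists to a stable matching mechanism. Bailey and Tovey proved that every locally minimally dishonest pure Nash equilibrium yields a sincerely stable matching if the mechanism is either Fully-Randomized, or monotonic and independent of non-spouses (INS). We give one short, self-contained proof for both classes. It reaches a contradiction after at most two swaps of adjacent entries, needs no description of the equilibrium lists, and does not use monotonicity. For Fully-Randomized mechanisms we also give a short proof of their converse: every sincerely stable matching is the outcome of a minimally dishonest equilibrium.
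\end{abstract}

\section{Introduction}

In a market of men and women, a matching is \emph{stable} when nobody would rather be single and no man and woman would both rather be with each other. Gale and Shapley \cite{GS62} showed that such a matching always exists. A clearinghouse, however, sees only the submitted lists $\PP$ and not the sincere lists $\Pi$, and no stable mechanism makes honesty a dominant strategy for everyone \cite{Roth82}. Nash equilibrium alone is no remedy, since every individually rational matching is an equilibrium outcome \cite{Alcalde96,Sonmez97}.

Bailey and Tovey \cite{BT21} recover stability by assuming that individuals are \emph{minimally dishonest}: nobody could submit a more honest list without risking a worse spouse. Their main theorem \cite[Theorem 3.1]{BT21} states that, under even a local form of this assumption, every pure Nash equilibrium of a monotonic INS stable mechanism yields a matching that is stable for $\Pi$. They obtain the same conclusion, and its converse, for Fully-Randomized mechanisms \cite[Theorem 4.1]{BT21}.

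Their proof works out what every equilibrium list looks like. It partially sorts each list, deduces that $\PP$ has only one stable matching, and returns to the lists to show that each is honest down to its owner's spouse. This excludes blocking pairs. Individual rationality comes from a separate characterization of Nash outcomes.

We look at no more than two lists and make one swap in each. If the outcome is not sincerely stable, then somebody has listed a better partner below his or her spouse. A swap in that list exposes a second stable matching of $\PP$, which is already impossible for a Fully-Randomized mechanism. The second matching points to somebody who has listed a worse partner above his or her spouse. A swap in that list contradicts INS. Both swaps come from one short lemma that holds for every stable mechanism.

We prove two results for finite one-to-one markets with strict preferences. (1) If a stable mechanism is INS or Fully-Randomized, then every locally minimally dishonest equilibrium yields a sincerely stable matching (Theorem \ref{thm:main}). This contains the main theorem of \cite{BT21}. Monotonicity is not assumed, and individual rationality needs no separate argument. (2) If it is Fully-Randomized, then every sincerely stable matching arises at a minimally dishonest equilibrium (Theorem \ref{thm:converse}). Here one extremal choice replaces the algorithm of \cite{BT21} and its three supporting lemmas. The proof of (1) does not depend on (2).

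\subsection{Related Literature on Strategic Matching}

The closest work is \cite{BT21}, whose proof is the only earlier one we know. The model and the two kinds of deviation we use, an adjacent swap and a list with one acceptable partner, are taken from there. So is the insight that a second stable matching is the obstacle. Our first swap has its counterpart in their Corollary 3.4, and our second in their Lemma 3.2 and Corollary 3.3. Our contribution is to select both swaps by a single rule (Lemma \ref{lem:swap}), which makes the sorting of the lists and the accompanying case analyses unnecessary. The effect of a swap on the set of stable matchings is also recorded in \cite[Lemma 4.1]{Bailey26}, where it is credited to a 2025 paper of Bailey and Tovey that we have not seen.

The facts in Section \ref{sec:prelim} are known, and we prove them so that no work is left to a citation. Property (P) is the Maskin monotonicity of the stable correspondence \cite{KS96}. Lemma \ref{lem:two} combines the opposition of interests \cite{Knuth76} with the Rural Hospital theorem for marriages \cite{MW70}. Its counting proof follows Gale and Sotomayor \cite{GS85}; see also \cite{KK10}. Securing a partner by listing only that partner appears in \cite{HM05} and is studied in \cite{Papai26}. That equilibrium outcomes of randomized stable mechanisms are deterministic is shown in \cite{Yazici17} and \cite[Lemma 2.5]{BT21}.

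\section{Preliminaries.}\label{sec:prelim}

Let $M$ and $W$ be disjoint finite sets of men and women. A \emph{list} of an individual $z$ is a strict ordering whose entries are the members of the opposite side together with $z$, the last standing for being single. A \emph{profile} $Q$ consists of one list $Q_z$ for each $z$. We write $a\,Q_z\,b$ when $a$ is above $b$ in $Q_z$, and $[Q_{-z},L]$ for $Q$ with $Q_z$ replaced by $L$.

A \emph{matching} is an involution $\mu$ of $M\cup W$ such that the \emph{spouse} $\mu(z)$ is either $z$ or a member of the opposite side. It is \emph{stable} for $Q$ if no $z$ has $z\,Q_z\,\mu(z)$ (individual rationality), and no man and woman each list the other above their spouses (no blocking pair). These two requirements together say that
\begin{equation}\label{eq:stable}
y\,Q_z\,\mu(z)\quad\Longrightarrow\quad \mu(y)\,Q_y\,z ,
\end{equation}
where $y=z$ is allowed. Any violation of stability consists of entries listed above spouses, which gives the following property.
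\begin{itemize}
\item[(P)] \emph{A stable matching $\mu$ remains stable under any change of the lists in which, for every $z$, no new entry appears above $\mu(z)$ in the list of $z$.}
\end{itemize}

\begin{lemma}\label{lem:two}
Let $\mu$ and $\nu$ be stable for $Q$. (a) If $\nu\neq\mu$, then some $z$ has $\nu(z)\,Q_z\,\mu(z)$. (b) The same individuals are single in $\mu$ and in $\nu$.
\end{lemma}

\begin{proof}
The individuals on whom $\mu$ and $\nu$ differ are partitioned into
\[
U=\{z:\nu(z)\,Q_z\,\mu(z)\}\quad\text{and}\quad D=\{z:\mu(z)\,Q_z\,\nu(z)\}.
\]
If $z\in D$ and $y=\mu(z)$, then \eqref{eq:stable} for $\nu$ puts $\nu(y)$ above $z=\mu(y)$ in $Q_y$. Thus $\mu(D)\subseteq U$, and likewise $\nu(U)\subseteq D$. Hence $|U|=|D|$, which gives (a). It also follows that $\mu$ interchanges $U$ and $D$. A fixed point of $\mu$ therefore lies in neither set and is fixed by $\nu$. Symmetry gives (b).
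\end{proof}

A \emph{stable matching mechanism} $r$ assigns to each profile $Q$ a probability distribution $r(Q)$ on the matchings that are stable for $Q$. Let $p_{zx}(Q)$ be the probability that the spouse of $z$ is $x$.

\begin{definition}[INS and Monotonicity]
The mechanism is \emph{independent of non-spouses} (INS) if, whenever $Q'$ arises from $Q$ by swapping an entry $j$ of a list $Q_z$ with the entry $k$ directly above it,
\[
p_{zk}(Q)=0\quad\Longrightarrow\quad p_{zl}(Q')\le p_{zl}(Q)\ \text{ for all } l\neq j .
\]
It is \emph{monotonic} if every such swap satisfies $p_{zj}(Q')\ge p_{zj}(Q)$.
\end{definition}

\begin{definition}[Fully-Randomized]
The mechanism is \emph{Fully-Randomized} if $p_{zx}(Q)=1$ implies that $\nu(z)=x$ for every $\nu$ stable for $Q$.
\end{definition}

\subsection{Equilibria of SSM.}

In the \emph{Strategic Stable Matching Game} (SSM), the individuals submit a profile $\PP$ and judge their spouses under $r(\PP)$ by the sincere profile $\Pi$. The symbols $\succ_z$ and $\succeq_z$ always refer to $\Pi_z$. A matching is \emph{sincerely stable} if it is stable for $\Pi$, and \emph{putatively stable} if it is stable for $\PP$. An \emph{equilibrium} is a pure Nash equilibrium. About lotteries we assume only what is also used in \cite[Lemma 2.5]{BT21}: $z$ strictly prefers a sure spouse $x$ to any other lottery over spouses that are no better than $x$.

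Say that $z$ \emph{demands} $x$ by submitting a list that begins $x,z$ (or begins with $z$, if $x=z$).
\begin{itemize}
\item[(D)] \emph{If $\nu$ is stable for $Q$ and $z$ alone changes lists to demand $\nu(z)$, then every stable matching of the new profile gives $z$ the spouse $\nu(z)$.}
\end{itemize}
Indeed, individual rationality leaves only $\nu(z)$ and $z$ as possible spouses. The matching $\nu$ remains stable by (P), so by Lemma \ref{lem:two}(b), $z$ can be single only if $\nu(z)=z$.

\begin{lemma}\label{lem:nash}
At an equilibrium $\PP$, a stable matching mechanism selects one matching $\mu$ with probability one, and $\mu(z)\succeq_z\nu(z)$ for every $z$ and every putatively stable $\nu$.
\end{lemma}

\begin{proof}
Let $x$ be the sincerely best spouse of $z$ in any putatively stable matching. The lottery $r(\PP)$ offers $z$ nothing better than $x$, and by (D), $z$ could have $x$ for certain. So in equilibrium $z$ has $x$ for certain. This holds for every $z$.
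\end{proof}

We call $\mu$ the \emph{outcome} of the equilibrium.

\subsection{The Minimal Dishonesty Refinement.}

The dishonesty of a list $L$ of $z$ is its Kendall Tau distance $K(L,\Pi_z)$, the number of pairs of entries that $L$ and $\Pi_z$ order differently.

\begin{definition}[Minimal Dishonesty]\label{def:md}
An equilibrium $\PP$ with outcome $\mu$ is \emph{minimally dishonest} if, for every $z$ and every list $L$ with $K(L,\Pi_z)<K(\PP_z,\Pi_z)$, the support of $r([\PP_{-z},L])$ contains a matching $\nu$ with $\mu(z)\succ_z\nu(z)$. It is \emph{locally minimally dishonest} if this is required only of those $L$ that arise from $\PP_z$ by swapping two entries.
\end{definition}

The first condition implies the second. In Section \ref{sec:main} we use only the second, and only for adjacent entries.

\section{INS and Fully-Randomized stable matching mechanisms.}\label{sec:main}

\begin{theorem}\label{thm:main}
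Let $r$ be a stable matching mechanism that is INS or Fully-Randomized. Then the outcome of every (locally) minimally dishonest equilibrium is sincerely stable.
\end{theorem}

Fix a locally minimally dishonest equilibrium $\PP$ with outcome $\mu$. The next lemma supplies both of our swaps, and uses neither INS nor full randomization.

\begin{lemma}\label{lem:swap}
Suppose $z$ submits $a$ above $b$, although $b\succ_z a$ and $b\succeq_z\mu(z)$. Then $\PP_z$ has an entry $k$ above $b$, directly followed by an entry $j$, such that after $k$ and $j$ are swapped, $r$ selects with positive probability a matching $\nu$ with $\nu(z)\notin\{j,\mu(z)\}$.
\end{lemma}

\begin{proof}
Read $\PP_z$ downward from $a$. Let $j$ be the first entry with $j\succeq_z b$, and let $k$ be the entry directly above it. We reach $j$ no later than $b$, so $k$ is above $b$. Since $j\succeq_z b\succ_z k$, the swap lowers the dishonesty of $z$ by one. Definition \ref{def:md} gives a matching $\nu$ in the new support with $j\succeq_z b\succeq_z\mu(z)\succ_z\nu(z)$.
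\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\mu$, which is stable for $\PP$, is not stable for $\Pi$. By (P), some $z$ submits $\mu(z)$ above an entry $b\succ_z\mu(z)$. Lemma \ref{lem:swap} with $a=\mu(z)$ gives a swap and a matching $\nu$, stable after the swap, with $\nu(z)\notin\{j,\mu(z)\}$. When the swap is undone, only $j$ acquires a new entry above it. So $\nu$ is putatively stable by (P). Since $p_{z\mu(z)}(\PP)=1$ and $\nu(z)\ne\mu(z)$, the mechanism is not Fully-Randomized.

Since $\nu\neq\mu$, some $y$ submits $\nu(y)$ above $\mu(y)$ by Lemma \ref{lem:two}(a), although $\mu(y)\succ_y\nu(y)$ by Lemma \ref{lem:nash}. Apply Lemma \ref{lem:swap} to $y$ with $a=\nu(y)$ and $b=\mu(y)$, and call the resulting entries $k'$ and $j'$. As $k'$ is above $\mu(y)$, we have $p_{yk'}(\PP)=0$. Yet the swap gives $y$ a positive probability of some spouse outside $\{j',\mu(y)\}$, whose probability was zero before. So the mechanism is not INS either, a contradiction.
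\end{proof}

\section{Existence of equilibria for Fully-Randomized mechanisms.}

We finish with the converse, which completes the proof of \cite[Theorem 4.1]{BT21}.

\begin{theorem}\label{thm:converse}
Let $r$ be a Fully-Randomized stable matching mechanism. Then every sincerely stable matching $\mu$ is the outcome of a minimally dishonest equilibrium.
\end{theorem}

The truncated profile and the total dishonesty used below are the starting point and the potential function of Algorithm 1 in \cite{BT21}. We minimize the potential directly. The equilibrium step is a case of a theorem of Demange, Gale and Sotomayor \cite{DGS87}, which we prove by the argument of Hatfield and Milgrom \cite{HM05}.

\begin{proof}
Call a list of $z$ \emph{faithful} if it agrees with $\Pi_z$ from the top through $\mu(z)$. By (P), $\mu$ is stable for every profile of faithful lists. Let $\mathcal F$ consist of those profiles of faithful lists that have no other stable matching. If $x$ is above $z$ in a list of $z$, then to \emph{truncate} the list at $x$ is to move the entry $z$ directly below $x$.

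First, $\mathcal F$ is nonempty. Let each $z$ with $\mu(z)\ne z$ truncate $\Pi_z$ at $\mu(z)$, and let the others be honest. If this profile had a stable matching $\nu\neq\mu$, then by Lemma \ref{lem:two}(a) some $z$ would list $\mu(z)$ above $\nu(z)$. Individual rationality would force $\nu(z)=z\neq\mu(z)$, contrary to Lemma \ref{lem:two}(b). We may therefore choose $\PP\in\mathcal F$ to minimize $\sum_z K(\PP_z,\Pi_z)$. At $\PP$ the mechanism selects $\mu$.

Next, $\PP$ is an equilibrium. Suppose some deviation gives $z$ a spouse $x\succ_z\mu(z)$ with positive probability. By (D), $z$ is matched to $x$ in every stable matching when $z$ demands $x$ against $\PP_{-z}$. In the faithful list $\PP_z$, the entry $x$ is above $\mu(z)$ and hence above $z$. Let $\lambda$ be a matching that is stable after $z$ truncates $\PP_z$ at $x$. If $\lambda(z)=z$, then by (P) $\lambda$ remains stable when $z$ demands $x$, a contradiction. Otherwise $\lambda(z)$ is $x$ or is above $x$. Then $\lambda\neq\mu$ and $\lambda$ is stable for $\PP$ by (P), contradicting $\PP\in\mathcal F$. So no deviation can give $z$ a better spouse than $\mu(z)$.

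Finally, $\PP$ is minimally dishonest. If not, some $z$ has a list $L$ with $K(L,\Pi_z)<K(\PP_z,\Pi_z)$ that never yields a worse spouse than $\mu(z)$. By the previous paragraph it yields $\mu(z)$ for certain. Since $r$ is Fully-Randomized, every matching stable for $[\PP_{-z},L]$ matches $z$ to $\mu(z)$.

Let $G=\{x:x\succeq_z\mu(z)\}$, and let $L'$ list $G$ in sincere order, followed by the remaining entries in the order of $L$. Then $L'$ is faithful. Every pair that it orders insincerely is ordered the same way by $L$, so $K(L',\Pi_z)\le K(L,\Pi_z)$. Let $\nu$ be stable for $[\PP_{-z},L']$. If $\nu(z)\notin G$, then $\nu$ is stable for $[\PP_{-z},L]$ by (P), so $\nu(z)=\mu(z)\in G$, which is absurd. Thus $\nu(z)\in G$. Both $L'$ and $\PP_z$ begin with $G$ in sincere order, so $\nu$ is stable for $\PP$ by (P), and $\nu=\mu$. Hence $[\PP_{-z},L']$ belongs to $\mathcal F$ and has smaller total dishonesty than $\PP$, a contradiction.
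\end{proof}

\end{document}
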